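\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Comp}{\mathsf{Compare}}
\newcommand{\Tour}{\mathsf{Tournament}}
\newcommand{\Beam}{\mathsf{Beam}}
\newcommand{\Search}{\mathsf{Search}}

\title{Agnostic learning of thresholds by weighted tournaments\\ under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
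\noindent Thresholds are a basic test case for private learning. Under local differential privacy with parameter $\epsilon$, the best known way to find an $\alpha$-optimal threshold on a domain of size $T$ is to estimate the risks of all thresholds, which takes of order $\log^3T/(\alpha\epsilon)^2$ users. The best known lower bound grows like $\log^2T$ and applies only to non-interactive protocols. We determine the exponent of the logarithm and show that it depends on interaction. With $k=\log\min\{T,\lfloor1/\alpha\rfloor\}$, the sample complexity is of exact order $k\log^2T/(\alpha\epsilon)^2$ without interaction, and it is $(\log T+k^{2+o(1)})/(\alpha\epsilon)^2$, up to constants, with interaction. No fixed number of rounds attains the smaller exponent. The new learner asks each user for one bit and is built on a knockout tournament with random weights of mean one. It applies to every one-parameter loss of bounded variation.
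\end{abstract}

\section{Introduction}

Many decisions are made by comparing a single number with a cut-off. A diagnosis depends on a biomarker, a loan on a score and a sale on a price. The records from which a good cut-off could be learned are often sensitive. Differential privacy \citep{dmns} limits what can be inferred about any one of them. In its \emph{central} version a trusted party holds the records. In \emph{local differential privacy} (LDP), the subject of this paper, users randomize their own records before sending anything to a server \citep{klnrs,djw}.

Thresholds have had a large influence on the theory of private learning. They have VC dimension one, so that without privacy $O(1/\alpha^2)$ observations give excess risk $\alpha$ on any ordered domain. With privacy the sample size has to grow with the size $T$ of the domain \citep{bnsv,almm}. Under LDP, problems with a monotone structure can be solved by binary search. \citet{bknss} learn thresholds from noiseless labels in this way, and \citet{aamand} show that a quantile can be found interactively with the optimal number $\Theta(\log T/(\alpha\epsilon)^2)$ of users.

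In \emph{agnostic} learning nothing is assumed about the labels. The risk may have many local minima, and binary search does not apply. The standard solution estimates the whole risk function with the binary tree mechanism \citep{dnpr,css,cks}, which takes $O(\log^3T/(\alpha\epsilon)^2)$ users. \citet{enu} characterize linear queries and agnostic learning under \emph{non-interactive} LDP up to logarithmic factors. For thresholds they obtain a lower bound of order $\log^2T$, and they point out the gap to $\log^3T$. For interactive protocols we know of no better upper bound, and of no lower bound beyond the packing bound of order $\log T$. In the central model, \citet{bdl} have recently proved that the tree mechanism is optimal for releasing all prefix sums. A learner, however, only has to locate the largest of these sums.

For unstructured alternatives, interaction is known to remove the cost of a union bound. Examples are noisy tournaments \citep{frpu}, median elimination \citep{emm} and locally private hypothesis selection \citep{gopi,paa}. Elimination methods can afford more accuracy in later rounds because halving the number of candidates halves the cost of a round. Thresholds do not offer this saving. Comparisons on disjoint intervals can be made with the same users, so the last round of a tournament is as expensive as the first.

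\medskip
\textbf{Our Contribution:} We determine the sample complexity of agnostically learning thresholds under LDP, up to a constant without interaction and up to a factor $k^{o(1)}$ with interaction. Here $k=\log\min\{T,\lfloor1/\alpha\rfloor\}$. In units of $(\alpha\epsilon)^{-2}$ users the two answers are
\[
k\log^2T\qquad\text{and}\qquad\log T+k^{2+o(1)} .
\]
For $T\le1/\alpha$ they are $\log^3T$ and $\log^{2+o(1)}T$. Thus the gap closes at its upper end in one model and at its lower end in the other. We also show that $r$ rounds require $\Omega(k^{2+1/(2^r-1)})$ units. The main step is the interactive upper bound. We construct a weighted tournament in which the errors of the comparisons do not accumulate in the second moment of the weights. It can therefore lose all good thresholds only if they are confined to few parts of the domain, and in that case they can be recovered by a different method.

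\medskip
\textbf{Notations:} We write $[T]=\{1,\dots,T\}$, $\log$ for the natural logarithm and $\KL$ for the Kullback--Leibler divergence. Intervals $(a,b]$ are sets of integers. The letters $c,C$ denote positive universal constants which may change from line to line. Throughout, $0<\epsilon\le1$ and
\[
M=\min\{T,\lfloor1/\alpha\rfloor\},\qquad k=\log M,\qquad \kappa=\frac{e^\epsilon-1}{e^\epsilon+1}\ge\frac\epsilon3 ,
\]
and $M$ is assumed to exceed a sufficiently large universal constant.

\section{Preliminaries and Background}

\textbf{Learning Thresholds.} Each of $n$ users holds an independent copy of a pair $(X,Y)$ with unknown distribution $P$ on $[T]\times\{-1,1\}$. The threshold $\theta\in\{0,\dots,T\}$ predicts $1$ if $X\le\theta$ and $-1$ otherwise. Its risk, the probability of a wrong prediction, equals $P(Y=1)-F(\theta)$, where
\[
F(\theta)=\E\big[Y\,\I\{X\le\theta\}\big].
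\]
We call $F(\theta)$ the \emph{value} of $\theta$. An \emph{$\alpha$-learner} returns a threshold $\hat\theta$ such that, for every $P$,
\[
\p\big(F(\hat\theta)\ge\max\nolimits_\theta F(\theta)-\alpha\big)\ge2/3 .
\]

\noindent\textbf{Local Differential Privacy (LDP).} A protocol proceeds in rounds. In each round the server uses public randomness and the earlier messages to select some users and to assign a randomizer to each. The selected users apply these to their records, with independent private coins, and publish the results. The sequence of messages is the \emph{transcript}. We take the set of transcripts to be countable.

\begin{defi}
A protocol is \emph{$\epsilon$-ldp} if, for every value of the public randomness, changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$. A general protocol, in which users may speak repeatedly, is called \emph{fully interactive}. An \emph{$r$-round protocol} has $r$ rounds and lets each user speak at most once. For $r=1$ it is called \emph{non-interactive}.
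\end{defi}

All our upper bounds use the following mechanism \citep[see][]{bs}, and they use each user once. They are therefore $\epsilon$-ldp.

\begin{ex}[Randomized response for disjoint intervals]\label{rr}
Let $I_1,I_2,\dots$ be finitely many disjoint intervals. For each user the server draws independent uniform signs $\xi_1,\xi_2,\dots$. The user sends $Z\in\{-1,1\}$ with conditional mean $\kappa Y\sum_a\xi_a\I\{X\in I_a\}$. This is $\epsilon$-ldp because $(1+\kappa)/(1-\kappa)=e^\epsilon$. For every $a$, the variable $\xi_aZ/\kappa$ has absolute value $1/\kappa$ and mean $\E[Y\I\{X\in I_a\}]$, and we estimate this mean by averaging over users. Replacing $Y$ by $1$ gives estimates of $P(X\in I_a)$.
\end{ex}

\noindent\textbf{Lists and Comparisons.} A \emph{list} $S$ is a nondecreasing sequence of thresholds. Repeated thresholds count as different entries. A list of length $2^L$ has \emph{height} $L$, and its \emph{blocks of height $j$} are its $2^{L-j}$ consecutive pieces of length $2^j$. Several lists are \emph{separated} if their intervals $(\min S,\max S]$ are disjoint. We fix an integer $\lambda\ge1$, to be chosen later, and put $\eta=2^{-\lambda}$. The tree mechanism then takes the following form.

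\begin{lemma}\label{compare}
Let $b\ge1$ be an integer and $0<\sigma\le1$. There is a one-round procedure $\Comp(b,\sigma)$ which takes any number of separated lists of length at most $2^b$, uses at most $4b^2(b+\lambda+1)/(\kappa\sigma)^2$ new users, and estimates $F(\theta)-F(\min S)$ for each entry $\theta$ of each list $S$. For any one of the lists, with probability at least $1-\eta$ given the past, all of its estimates have error at most $\sigma$.
\end{lemma}

The cost does not depend on the number of lists. Some lists will typically receive bad estimates, and the analysis has to allow for this.

\section{Weighted Tournaments for Thresholds under LDP}\label{main}

We begin with the non-interactive case, which is the benchmark for what follows.

\begin{thm}\label{nonint}
The smallest number of users for which a non-interactive $\epsilon$-ldp $\alpha$-learner exists lies between
\[
c\,\frac{k\log^2T}{\alpha^2\epsilon^2}\qquad\text{and}\qquad C\,\frac{k\log^2T}{\alpha^2\epsilon^2}.
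\]
\end{thm}

\begin{rem}~\\
(a) For $T\le1/\alpha$ the theorem shows that the tree mechanism is an optimal non-interactive learner.\\
(b) The protocol behind the upper bound estimates all of $F$ with error at most $\alpha$. With $Y\equiv1$ it gives all quantiles of $X$, for fixed $\alpha$ from $O(\log^2T/\epsilon^2)$ users. This matches the power of $\log T$ in the non-interactive lower bound of \citet{aamand} for the median, where a gap of $\log T$ was left open. Their problem is stated for a fixed data set and ours for an i.i.d.\ sample.
\end{rem}

The obvious interactive method is a knockout tournament. On a list of height $L$ it has $L$ rounds, and each round can lose as much as the accuracy of its comparisons. A total loss of $\Delta$ thus calls for accuracy $\Delta/L$, and the cost is again of order $L^3/(\kappa\Delta)^2$.

We use accuracy about $\Delta/\sqrt L$ instead, and we change the rule for a match. Each entry carries a weight, the winner is drawn at random, and its weight is divided by its probability of winning. Such updates are familiar from pivotal sampling \citep{dt} and from sequential Monte Carlo on trees \citep{lindsten}. Here the probabilities are computed from noisy comparisons.

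\begin{algorithm}[h]
\caption{$\Tour(L,\Delta)$}
\begin{algorithmic}
\State \textbf{Input:} a list $S$ of height at most $L$
\State Put $\tau=\Delta/(L+\lambda)$ and $\sigma=\tau\sqrt L/2$. All entries survive round $0$ and have weight $w=1$.
\For{$j=1,\dots,\mathrm{height}(S)$}
\State Each block of height $j$ contains two survivors, $s$ in its left and $t$ in its right half.
\State Apply $\Comp(1,\sigma)$ to all these pairs, obtaining estimates $\hat D$ of $F(t)-F(s)$.
\State For each pair put $p=w(s)/\big(w(s)+w(t)e^{\hat D/\tau}\big)$ and toss an independent coin:
\State \quad with probability $p$ keep $s$ and set $w(s)\gets w(s)/p$, $w(t)\gets0$;
\State \quad otherwise keep $t$ and set $w(t)\gets w(t)/(1-p)$, $w(s)\gets0$.
\EndFor
\State \textbf{Output:} the survivors of every round
\end{algorithmic}
\end{algorithm}

The final winner may be far from optimal. The next result describes the only way in which this can happen. Define
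\[
\beta_L=\lceil\sqrt L\,\rceil+\lambda,\qquad K_L=2^{\beta_L}.
\]

\begin{thm}\label{tournament}
Let $L\ge1$ and $0<\Delta\le1$. Then $\Tour(L,\Delta)$ uses at most $C\lambda^3L^2/(\kappa\Delta)^2$ users. Fix a round $j$ and let $G$ be the largest value among its survivors. With probability at least $1-(2L+3)\eta$, fewer than $K_L$ blocks of height $j$ contain an entry of value greater than $G+\Delta$.
\end{thm}

If only $K_L$ entries of a list are nearly optimal, it is enough to keep $K_L$ candidates in each part of the list. Algorithm \ref{beamalg} does so. Its cost is also about $L^2/(\kappa\Delta)^2$, because $\beta_L$ is about $\sqrt L$.

\begin{algorithm}[h]
\caption{$\Beam(L,\Delta)$}\label{beamalg}
\begin{algorithmic}
\State \textbf{Input:} a list of height at most $L$
\While{the list has more than $K_L^2$ entries}
\State Cut it into consecutive groups of $K_L^2$ entries and apply $\Comp(2\beta_L,\Delta/2)$ to them.
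\State In each group keep the $K_L$ entries with the largest estimates, in their original order.
\EndWhile
\State \textbf{Output:} the entry with the largest estimate in a last call of $\Comp(2\beta_L,\Delta/2)$
\end{algorithmic}
\end{algorithm}

To combine the two methods, we divide the rounds of the tournament into $B$ stages. Suppose that the best surviving value drops considerably during some stage. We replay only this stage with a better method, which is a problem of height $L/B$. The replay recovers an entry that is much better than everything the tournament retained. By Theorem \ref{tournament} such an entry has few rivals, so $\Beam$ can replace all later stages.

We do not know in which stages the drops occur. Following a device of \citet{levin}, we replay a few random stages accurately and many random stages roughly. Algorithm \ref{searchalg} gives the details, with $B=2^h$ for an integer $1\le h\le\lambda$. The recursion starts with $\Search_0(\rho)$, which takes a list of height at most one and returns the entry with the largest estimate in $\Comp(1,\rho/2)$.

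\begin{algorithm}[h]
\caption{$\Search_d(\rho)$ for $d\ge1$}\label{searchalg}
\begin{algorithmic}
\State \textbf{Input:} a list $S$ of height at most $L=B^d$
\State Put $\Delta=\rho/(16hB)$, $\Delta_s=2^s\Delta$ and $j_i=\min\{iB^{d-1},\mathrm{height}(S)\}$ for $0\le i\le B$.
\State Run $\Tour(L,\Delta)$ on $S$. Let $S_i$ be the list of survivors of round $j_i$.
\For{$s=0,\dots,h$, repeating $\lambda2^s$ times for each $s$}
\State Draw $i$ uniformly from $[B]$.
\State Split $S_{i-1}$ into groups according to the blocks of $S$ of height $j_i$.
\State Run $\Search_{d-1}(\Delta_s)$ on all groups simultaneously. Let $S'$ be the list of outputs.
\State Run $\Beam(L,\Delta_s)$ on $S'$ and declare its output a finalist.
\EndFor
\State Add the only entry of $S_B$ to the finalists, sort them and apply $\Comp(2\lambda,\rho/4)$.
\State \textbf{Output:} the finalist with the largest estimate
\end{algorithmic}
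\end{algorithm}

The learner first reduces the domain to $(M\log T)^{O(1)}$ candidates and then applies $\Search$.

\begin{thm}\label{upper}
There is an $\epsilon$-ldp $\alpha$-learner in which every user sends at most one bit and which uses
\[
n\le\frac C{\alpha^2\epsilon^2}\Big(\log T+k^2e^{C\sqrt{\log k\,\log\log k}}\Big)
\]
users.
\end{thm}

\begin{thm}\label{lower}
Every fully interactive $\epsilon$-ldp $\alpha$-learner has
\[
n\ge c\,\frac{\log T+k^2}{\alpha^2\epsilon^2}.
\]
Every $r$-round $\epsilon$-ldp $\alpha$-learner also has $n\ge c\,k^{2+1/(2^r-1)}/(\alpha\epsilon)^2$, where $c$ does not depend on $r$.
\end{thm}

\begin{rem}~\\
(a) Theorems \ref{upper} and \ref{lower} identify the exponent of $k$ as $2$. They differ by the factor $e^{C\sqrt{\log k\log\log k}}=k^{o(1)}$ in the second term, and we do not know whether this factor can be removed. We also have no matching upper bound for fixed $r\ge2$. Our constants are large, and we do not claim an advantage over the tree mechanism at practical domain sizes.\\
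(b) The lower bounds $k^2$ and $k^{2+1/(2^r-1)}$ hold even if $X$ is known to be uniform on $[M]$ and the learner may return an arbitrary classifier.
\end{rem}

\section{Examples}

\textbf{Losses of Bounded Variation:} Suppose that a record $v$ has a loss $\ell(\theta,v)$ whose increments $\ell'(x,v)=\ell(x,v)-\ell(x-1,v)$ satisfy $\sum_{x=1}^T|\ell'(x,v)|\le V$. The user generates the pair $(x,-\operatorname{sign}\ell'(x,v))$ with probability $|\ell'(x,v)|/V$. With the remaining probability the pair is $X=1$ with a uniform label. Then
\[
F(\theta)=\E[\ell(0,v)-\ell(\theta,v)]/V ,
\]
so Theorem \ref{upper} with accuracy $\alpha/V$ minimizes the expected loss up to $\alpha$.

For instance, a price $p\in[0,1]$ earns $p\,\I\{v\ge p\}$ from a buyer with valuation $v$. Here $V=2$, and rounding a price down to a grid of mesh at most $\alpha/2$ costs at most $\alpha/2$. An $\alpha$-optimal price can thus be learned from $\log^{2+o(1)}(1/\alpha)/(\alpha\epsilon)^2$ users, for every distribution of valuations.

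\medskip
\noindent\textbf{A Continuous Covariate:} Let $X\in[0,1]$ have a density bounded by $2$. Rounding to a grid with $T=\lceil4/\alpha\rceil$ cells changes the best risk by at most $\alpha/2$, so our upper bounds apply. The distributions in Steps 2 and 3 of the proof of Theorem \ref{lower} become distributions with uniform $X$ if each atom is spread over a cell. Hence the sample complexity is $\log^{2+o(1)}(1/\alpha)/(\alpha\epsilon)^2$ with interaction and $\Theta(\log^3(1/\alpha)/(\alpha\epsilon)^2)$ without it.

\appendix

\section{Technical conventions and tools}\label{tools}

\textbf{Simultaneous runs.} Runs of $\Search$ on separated lists of the same height share the random indices $i$. Given these indices, the parameters of the successive calls of $\Comp$ depend only on the height. Each list submitted by a run consists of entries of its own input. The runs can therefore share every call of $\Comp$, and together they need no more users than one run. Our proofs use the estimates only through the conditional guarantee of Lemma \ref{compare}. Consequently every statement about one of the algorithms holds for any one of the simultaneous runs, conditionally on the past at its start.

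\medskip
\noindent\textbf{Known inequalities.} Besides Pinsker's inequality we use the following results.
\begin{enumerate}
\item If $\zeta_1,\dots,\zeta_m$ are independent and $|\zeta_i|\le u$, then \citep{hoeffding}
\begin{equation}\label{hoeff}
\p\Big(\max_{j\le m}\Big|\sum_{i\le j}(\zeta_i-\E\zeta_i)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2mu^2}\Big).
\end{equation}
\item (Fano's inequality.) If $j$ is uniform on $[J]$ and an observation is drawn from $\p_j$, then every estimator $\hat\jmath$ and every distribution $\Q$ satisfy
\begin{equation}\label{fano}
\p(\hat\jmath=j)\log J\le\log2+\frac1J\sum_{j=1}^J\KL(\p_j\|\Q).
\end{equation}
\item For $p\ge2$ the discrete Hilbert transform $Hg(t)=\sum_{x\ne t}g(x)/(t-x)$ has norm $\pi\cot(\pi/(2p))\le2p$ on $\ell^p(\mathbb Z)$ \citep{bk}. In particular, if $g$ vanishes outside $[W]$, then
\begin{equation}\label{hilbert}
\Big(\frac1W\sum_{t=1}^W|Hg(t)|^p\Big)^{1/p}\le2p\max_x|g(x)| .
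\end{equation}
\end{enumerate}

\section{Proofs of the results in Section \ref{main}}

The proofs rest on four lemmas, which are established in Section \ref{lemmas}. The first is the usual search for heavy intervals in a prefix tree \citep[see][]{bnst}. For an integer $D\ge2$, let $q$ be the smallest integer with $D^q>T$. Consider the tree with root $(0,D^q]$ in which every interval of length greater than one has $D$ children of equal length. The \emph{mass} of an interval $I$ is $P(X\in I)$.

\begin{lemma}\label{marks}
There is a non-interactive protocol with at most $Cq\log(MqD)/(\kappa\alpha)^2$ users which marks a set of intervals that contains the root and is closed under taking parents. With probability at least $5/6$, every marked interval has mass at least $\alpha/4$ and every unmarked child of a marked interval has mass at most $\alpha/2$.
\end{lemma}

Let $a(\theta)$ be the left endpoint of the largest unmarked interval containing $\theta+1$, and put $a(\theta)=\theta$ if there is none. We call the numbers $a(\theta)$, $0\le\theta\le T$, \emph{candidates}. Each is the left endpoint of a child of a marked interval. On the event of Lemma \ref{marks},
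\begin{equation}\label{round}
|F(\theta)-F(a(\theta))|\le\alpha/2\quad\text{for all }\theta .
\end{equation}
On the same event a family of disjoint marked intervals has at most $\min\{4/\alpha,T\}\le8M$ members, so there are at most $8MqD$ candidates.

\begin{lemma}\label{beam}
For $L\ge1$ and $0<\Delta\le1$, $\Beam(L,\Delta)$ uses at most $C\lambda^3L^2/(\kappa\Delta)^2$ users. Let $F^*$ be the largest value in its input, and suppose that at most $K_L$ entries have value at least $F^*-\Delta$. Then the output has value at least $F^*-\Delta$ with probability at least $1-L\eta$.
\end{lemma}

\begin{lemma}\label{search}
For $d\ge0$ and $0<\rho\le1$, $\Search_d(\rho)$ uses at most $(C\lambda^6)^{d+1}B^{2d+2}/(\kappa\rho)^2$ users. With probability at least $1-10B^{2d}\eta$, the value of its output is within $\rho$ of the largest value in its input.
\end{lemma}

The last lemma uses the product form of the distribution of a transcript \citep[see][]{dr,jmnr}.

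\begin{lemma}\label{transcript}
Consider an $\epsilon$-ldp protocol with fixed public randomness. Let $\p$ and $\p'$ be the distributions of the transcript $z$ under $P$ and $P'$. There are functions $g_i$ with $|g_i|\le2\epsilon$, depending on $P$ but not on $P'$, such that $\delta_i(z)=\sum_{x,y}g_i(z,x,y)(P'-P)(x,y)$ satisfies
\[
\frac{\p'(z)}{\p(z)}=\prod_{i=1}^n(1+\delta_i(z)),\qquad\KL(\p\|\p')\le3\sum_{i=1}^n\E_{\p}[\delta_i^2].
\]
In an $r$-round protocol, $1+\delta_i$ is the likelihood ratio of the message of user $i$ given the earlier rounds.
\end{lemma}

In the lower bounds we draw $P$ from a prior. We then fix a value of the public randomness, including all coins of the server, for which the average success probability is at least $2/3$. The hard distributions are built from
\[
\nu_t(x)=\frac1{t-x}\quad(x\ne t),\qquad\nu_t(t)=0 .
\]
This kernel is the classical witness for the logarithmic norm of triangular truncation \citep{kp}.

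\subsection{Proof of Theorem \ref{nonint}}

\emph{Upper bound.} Apply Lemma \ref{marks} with $D=2$, which takes at most $C\log^2T/(\kappa\alpha)^2$ users. In the same round apply Example \ref{rr} to the intervals of each of the $q$ depths, with $N=\lceil Cqk/(\kappa\alpha)^2\rceil$ other users per depth. This gives estimates of $\E[Y\I\{X\in I\}]$ which are independent of the marks. By \eqref{hoeff} and a union bound, all of them have error at most $\alpha/8$ with probability at least $11/12$.

Let $a$ be the left endpoint of an interval $I$ of the tree. Then $(0,a]$ is the disjoint union of the left siblings of the right children on the path from the root to $I$. Let $\hat F(a)$ be the sum of their estimates. Along a fixed path the errors of $\hat F$ are centered partial sums of at most $qN$ independent terms bounded by $1/(N\kappa)$. By \eqref{hoeff}, one of these errors exceeds $\alpha/8$ with probability at most
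\[
2\exp\big(-N\kappa^2\alpha^2/(128q)\big)\le1/(96M).
\]
On the event of Lemma \ref{marks}, the marked intervals are covered by the at most $8M$ paths to the minimal marked intervals. We condition on the marks and take a union bound over these paths.

Altogether, with probability at least $2/3$, \eqref{round} holds, all single estimates have error at most $\alpha/8$, and so has $\hat F$ at the left endpoints of marked intervals. Passing to a child adds at most one estimate, so the error at each candidate is at most $\alpha/4$. The candidate maximizing $\hat F$ is then $\alpha$-optimal by \eqref{round}. Moreover $|\hat F(a(\theta))-F(\theta)|\le\alpha$ for all $\theta$.

\medskip
\emph{Lower bound.} Put $J=\lfloor\sqrt M\rfloor$ and $W=\lfloor T/J\rfloor\ge\lfloor\sqrt T\rfloor$. Divide $[JW]$ into $J$ consecutive cells, and write $(j,u)$ for the point $u\in[W]$ of cell $j$. Let $\mathcal T$ be the set of integers between $\sqrt W$ and $W-\sqrt W$, so that $|\mathcal T|\ge W/2$. For $t\in\mathcal T$ let $N_t=\sum_{u=1}^W|\nu_t(u)|\le3\log W$. With $a=3\alpha/\log W$ and $j\in[J]$ define
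\[
P_{t,0}((j',u),y)=\frac{|\nu_t(u)|}{2JN_t},\qquad
P_{t,j}((j',u),y)=P_{t,0}((j',u),y)+\frac{ay}2\,\nu_t(u)\,\I\{j'=j\}.
\]
These are probability distributions because $aJN_t\le9\alpha J\le1$. Under $P_{t,j}$ the function $F$ is constant on each side of cell $j$. Inside the cell it rises by at least $a\log t$ and then falls by at least $a\log(W-t)$. Both amounts are at least $3\alpha/2$, so an $\alpha$-optimal threshold identifies $j$. We draw $(t,j)$ uniformly from $\mathcal T\times[J]$.

Consider one user, whose randomizer $\pi(z\mid\cdot)$ is fixed in advance. Let $m(z)$ be the distribution of the message for some fixed record, and let
\[
g_{z,j}(u)=\frac{\pi(z\mid(j,u),1)-\pi(z\mid(j,u),-1)}{2m(z)},\qquad u\in[W].
\]
Privacy gives $|g_{z,j}|\le2\epsilon$. The probability of $z$ under $P_{t,0}$ is at least $m(z)/e$, and under $P_{t,j}$ it differs from this probability by $a\,m(z)Hg_{z,j}(t)$. The divergence between the two distributions of the message is at most their $\chi^2$-divergence, hence at most
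\[
ea^2\sum_zm(z)\big(Hg_{z,j}(t)\big)^2 .
\]
By \eqref{hilbert} with $p=2$, the average of this over $t\in\mathcal T$ is at most $Ca^2\epsilon^2$. The messages are independent, so the divergences add. We apply \eqref{fano} for each $t$ and average over $t$, which gives $\frac23\log J\le\log2+Cna^2\epsilon^2$. This is the assertion. \qed

\subsection{Proof of Theorem \ref{tournament}}

By Lemma \ref{compare} the number of users is at most
\[
\frac{4L(\lambda+2)}{(\kappa\sigma)^2}=\frac{16(\lambda+2)(L+\lambda)^2}{(\kappa\Delta)^2}\le\frac{C\lambda^3L^2}{(\kappa\Delta)^2}.
\]
Let $w_i(t)$ be the weight of entry $t$ after round $i$. Given the past and the estimates of round $i$, it has mean $w_{i-1}(t)$, and weights in different blocks of height $i$ are independent. Induction gives
\begin{equation}\label{product}
\E[w_i(s)w_i(t)]=1\quad\text{if $s$ and $t$ lie in different blocks of height $i$.}
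\end{equation}
No independence between the estimates for different blocks is needed here.

Write $K=K_L$. We may assume that there are at least $K$ blocks of height $j$. Order them by their largest values, let $A_1,\dots,A_K$ be the $K$ best, and let $u$ be the largest value in $A_K$. Call an entry of $A_a$ \emph{good} if its value is within $\Delta$ of the largest value in $A_a$. If a good entry survives round $j$, then $G+\Delta\ge u$, and fewer than $K$ blocks contain a value above $u$. It thus suffices to bound the probability that a good entry survives.

For $t\in A_a$ put
\[
\mu(t)=e^{F(t)/\tau}\Big/\sum_{s\in A_a}e^{F(s)/\tau}.
\]
Then $\mu(A_a)=1$, and the entries of $A_a$ which are not good have total $\mu$-measure at most $2^Le^{-\Delta/\tau}\le\eta$. Call a match \emph{accurate} if its estimate has error at most $\sigma$. For a block $v\subseteq A_a$ of height $i$ define
\[
U_v=\sum_{t\in v}\mu(t)w_i(t).
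\]
Only the survivor of $v$ contributes to this sum. Let $V_v=U_v$ if this survivor is good and all of its first $i$ matches were accurate, and let $V_v=0$ otherwise.

Let $v$ have halves $v',v''$ with survivors $s,t$, and put $\xi=(\hat D-F(t)+F(s))/\tau$. By the definition of $p$,
\[
\frac1p=1+e^{\xi}\,\frac{U_{v''}}{U_{v'}},\qquad\frac1{1-p}=1+e^{-\xi}\,\frac{U_{v'}}{U_{v''}} .
\]
If the match is not accurate, then $V_v=0$. If it is accurate, then $|\xi|\le\gamma:=\sqrt L/2$, and $V_v$ equals $V_{v'}/p$ with probability $p$ and $V_{v''}/(1-p)$ otherwise. In this case the mean of $V_v$ with respect to the coin is $V_{v'}+V_{v''}$. Since $V_{v'}\le U_{v'}$ and $V_{v''}\le U_{v''}$, its second moment is
\[
\frac{V_{v'}^2}p+\frac{V_{v''}^2}{1-p}\le V_{v'}^2+V_{v''}^2+2e^\gamma U_{v'}U_{v''} .
\]
Given the past, the match is accurate with probability at least $1-\eta$. Together with \eqref{product} this yields
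\begin{align*}
\E V_v&\ge(1-\eta)\big(\E V_{v'}+\E V_{v''}\big),\\
\E V_v^2&\le\E V_{v'}^2+\E V_{v''}^2+2e^\gamma\mu(v')\mu(v'') .
\end{align*}
For a block $v=\{t\}$ we have $V_v=\mu(t)\I\{t\text{ is good}\}$. Induction on the height therefore gives
\[
\E V_{A_a}\ge(1-\eta)^{L+1},\qquad\E V_v^2\le e^\gamma\mu(v)^2 .
\]
In particular, the factor $e^\gamma$ occurs only once, whatever the number of rounds.

Put $\Sigma=\sum_{a=1}^KV_{A_a}$. For $a\ne a'$, \eqref{product} shows that $\E[V_{A_a}V_{A_{a'}}]\le\E[U_{A_a}U_{A_{a'}}]=1$. Since $e^\gamma\le2^{\sqrt L}\le\eta K$, we obtain $\E\Sigma^2\le Ke^\gamma+K^2\le(1+\eta)K^2$. By the Cauchy--Schwarz inequality,
\[
\p(\Sigma>0)\ge\frac{(\E\Sigma)^2}{\E\Sigma^2}\ge\frac{(1-\eta)^{2L+2}}{1+\eta}\ge1-(2L+3)\eta .
\]
If $\Sigma>0$, a good entry survives round $j$. \qed

\subsection{Proof of Theorem \ref{upper}}

Apply Lemma \ref{marks} with $D=M\lceil\log T\rceil$. Then $q\le1+\log T/\log D\le D$. Since $M\le T$, this takes at most $C\log T/(\kappa\alpha)^2$ users. On the event of the lemma there are at most $8D^3$ candidates, and by \eqref{round} one of them is $\alpha/2$-optimal. If there are more candidates we return an arbitrary threshold. Otherwise we repeat the last candidate to obtain a list of height
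\[
m=\lceil\log_2(8D^3)\rceil\le C(k+\log\log T).
\]
Choose
\[
h=\big\lceil\sqrt{\log m\,\log\log m}\,\big\rceil,\qquad d=\lceil(\log_2m)/h\rceil,\qquad\lambda=2hd+7 ,
\]
so that $m\le B^d<Bm$, and run $\Search_d(\alpha/2)$. By Lemma \ref{search} it fails with probability at most $10/128<1/6$. The protocol is thus an $\alpha$-learner.

We have $\lambda\le C\log m$ and $d+1\le C\sqrt{\log m/\log\log m}$. Hence the number of users of $\Search_d(\alpha/2)$, multiplied by $(\kappa\alpha)^2$, is at most
\[
4(C\lambda^6)^{d+1}B^4m^2\le m^2e^{C\sqrt{\log m\,\log\log m}} .
\]
If $\log\log T\le k$, then $m\le Ck$ and this is bounded by the second term in the theorem. Otherwise it is at most $Cm^3\le C(\log\log T)^3\le C\log T$. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $P_0$ be uniform on $[M]\times\{-1,1\}$. We write $\p_t$ for the distribution of the transcript under $P_t$.

\medskip
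\emph{Step 1: the term $\log T$.} This is the standard packing argument. For $t\in[T-1]$, let $P_t$ be the sum of $(1-4\alpha)P_0$ and point masses $2\alpha$ at $(t,1)$ and at $(t+1,-1)$. Then $F(\theta)=2\alpha\I\{\theta=t\}$, so the learner has to identify $t$. Since $\|P_t-P_0\|_1\le8\alpha$, Lemma \ref{transcript} gives $\KL(\p_t\|\p_0)\le Cn\alpha^2\epsilon^2$. By \eqref{fano}, $n\alpha^2\epsilon^2\ge c\log T$.

\medskip
\emph{Step 2: the term $k^2$.} Now put $a=4\alpha/k\le1/M$ and
\[
P_t(x,y)=\frac1{2M}+\frac{ay}2\,\nu_t(x),\qquad t,x\in[M].
\]
Let $t$ be uniform on $[M]$. Let $\p$ be the joint distribution of $t$ and a transcript drawn from $\p_t$, and let $\Q$ be that of $t$ and an independent transcript drawn from $\p_0$.

We allow the output to be any randomized classifier, described by its mean prediction $\phi:[M]\to[-1,1]$. Its risk under $P_t$ is $(1-aH\phi(t))/2$. For the threshold $t$,
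\[
H\phi(t)=\sum_{x=1}^M|\nu_t(x)|\ge\log t+\log(M-t+1)\ge k .
\]
Thus excess risk at most $\alpha$ implies the event $\mathcal E=\{H\phi(t)\ge k/2\}$. Under $\Q$ the output is independent of $t$. Markov's inequality and \eqref{hilbert} with $p=k/(4e)$ give
\begin{equation}\label{event}
\p(\mathcal E)\ge2/3,\qquad\Q(\mathcal E)\le(4p/k)^p\le e^{-k/11}.
\end{equation}

Apply Lemma \ref{transcript} with $P=P_0$ and $P'=P_t$. Then $\delta_i=aH\bar g_i(t)$, where
\[
\bar g_i(x)=\big(g_i(z,x,1)-g_i(z,x,-1)\big)/2,\qquad x\in[M],
\]
does not depend on $t$. By \eqref{hilbert}, for every transcript and every $s\ge1$,
\begin{equation}\label{moments}
\Big(\frac1M\sum_{t=1}^M|\delta_i|^{2s}\Big)^{1/s}\le64a^2\epsilon^2s^2 .
\end{equation}
Put $A=384na^2\epsilon^2$. The case $s=1$ gives
\[
\KL(\Q\|\p)=\frac1M\sum_t\KL(\p_0\|\p_t)\le A/2 .
\]
By \eqref{event} the total variation distance between $\p$ and $\Q$ is at least $1/2$. Pinsker's inequality yields $A\ge1$, that is, $n\alpha^2\epsilon^2\ge ck^2$.

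\medskip
\emph{Step 3: $r$ rounds.} We keep the setting of Step 2. Let $\mathcal H_j$ be generated by $t$ and the first $j$ rounds, and let $\Lambda_j$ be the likelihood ratio of $\p$ to $\Q$ on $\mathcal H_j$. Thus $\Lambda_0=1$. Define
\[
I_j=\sum_{i\text{ in round }j}\E_\Q[\delta_i^2\mid\mathcal H_{j-1}].
\]
Given $\mathcal H_{j-1}$, the messages of round $j$ are independent and each $\delta_i$ has $\Q$-mean zero. Therefore
\begin{equation}\label{growth}
\E_\p[\Lambda_j/\Lambda_{j-1}\mid\mathcal H_{j-1}]=\prod_{i\text{ in round }j}\big(1+\E_\Q[\delta_i^2\mid\mathcal H_{j-1}]\big)\le e^{I_j}.
\end{equation}
Under $\Q$ the index $t$ is uniform and independent of the messages. Minkowski's inequality and \eqref{moments} give $(\E_\Q I_j^s)^{1/s}\le As^2$, and hence $\Q(I_j>e^2As^2)\le e^{-2s}$ for $s\ge1$. Since $I_j$ is $\mathcal H_{j-1}$-measurable, it follows that
\[
\p\big(\Lambda_{j-1}\le e^s,\ I_j>e^2As^2\big)\le e^{-s}.
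\]
By \eqref{growth} and Markov's inequality, $\p(\Lambda_j/\Lambda_{j-1}>e^{I_j+s})\le e^{-s}$. As $2s+e^2As^2\le10As^2$, we conclude that
\[
\p\big(\Lambda_{j-1}\le e^s,\ \Lambda_j>e^{10As^2}\big)\le2e^{-s}.
\]

Let $s_0=4$ and $s_j=10As_{j-1}^2$, so that $s_j=4(40A)^{2^j-1}$. Then $\p(\Lambda_r>e^{s_r})\le2\sum_{j\ge0}e^{-s_j}\le1/6$. With \eqref{event} this gives
\[
2/3\le\p(\mathcal E)\le1/6+e^{s_r}\Q(\mathcal E)\le1/6+e^{s_r-k/11}.
\]
Hence $s_r\ge k/12$, and so
\[
40A\ge(k/48)^{1/(2^r-1)}\ge k^{1/(2^r-1)}/48 .
\]
Inserting the definitions of $A$ and $a$ completes the proof. \qed

\section{Proofs of Lemma \ref{marks} -- Lemma \ref{transcript}}\label{lemmas}

\subsection{Proof of Lemma \ref{marks}}

For each depth, estimate the masses of its intervals by Example \ref{rr} with $\lceil128\log(96MqD)/(\kappa\alpha)^2\rceil$ users. Mark the root, and mark a child of a marked interval if its estimate is at least $3\alpha/8$.

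The children of intervals of mass at least $\alpha/4$ form a deterministic family with at most $8MqD$ members. By \eqref{hoeff}, with probability at least $5/6$ all their estimates have error at most $\alpha/8$. On this event both assertions follow by induction on the depth. \qed

\subsection{Proof of Lemma \ref{beam}}

Write $\beta=\beta_L$. Each pass through the loop reduces the height by $\beta$, so there are at most $\min\{L,1+L/\beta\}$ calls of $\Comp$. Each uses at most $C\beta^3/(\kappa\Delta)^2$ users. Since $\beta\le3\lambda\sqrt L$, the bound on the cost follows.

Fix an entry of value $F^*$. As long as it is retained, the group containing it is determined by the past. With probability at least $1-L\eta$, all estimates in this group have error at most $\Delta/2$ in every call. On this event, an entry of the group whose estimate is at least that of the fixed entry has value at least $F^*-\Delta$. There are at most $K_L$ such entries, including the fixed one. The fixed entry is therefore retained in every pass, and the winner of the last call has value at least $F^*-\Delta$. \qed

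\subsection{Proof of Lemma \ref{search}}

We use induction on $d$. The case $d=0$ follows from Lemma \ref{compare}. Let $d\ge1$. All accuracies satisfy $\Delta_s\le B\Delta\le1$. There are at most $\lambda2^{h+1}\le2^{2\lambda}$ finalists, so the last call of $\Comp$ is admissible.

\medskip
\emph{Number of users.} Suppose that $\Search_{d-1}(\rho')$ uses at most $c_{d-1}/(\kappa\rho')^2$ users for all $\rho'\le1$. By Theorem \ref{tournament}, Lemma \ref{beam} and Section \ref{tools}, $\Search_d(\rho)$ uses at most
\[
\frac{C\lambda^3L^2}{(\kappa\Delta)^2}+\sum_{s=0}^h\lambda2^s\,\frac{c_{d-1}+C\lambda^3L^2}{4^s(\kappa\Delta)^2}+\frac{C\lambda^3}{(\kappa\rho)^2}
\]
users. Recall that $\Delta=\rho/(16hB)$, $h\le\lambda$ and $L=B^d$. With a universal constant $C_1\ge1$ we may thus take $c_0=C_1\lambda^6$ and
\[
c_d=C_1\lambda^6B^2(c_{d-1}+B^{2d}).
\]
This recursion gives $c_d\le(2C_1\lambda^6)^{d+1}B^{2d+2}$.

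\medskip
\emph{The loss before a critical stage.} Let $G_i$ be the largest value in $S_i$, and let $\Gamma_i=G_{i-1}-G_i\ge0$. Note that $G_0$ is the largest value in $S$. By Theorem \ref{tournament}, with probability at least $1-B(2L+3)\eta$ the following holds for all $i\in[B]$:
\begin{equation}\label{sparse}
\text{fewer than $K_L$ blocks of height $j_i$ contain a value greater than $G_i+\Delta$.}
\end{equation}
We condition on an outcome of the tournament with this property.

Put $\mathcal J_s=\{i\in[B]:\Gamma_i>3\Delta_s\}$. Let $i^*$ be the smallest $i$ such that $|\mathcal J_s\cap[i]|\ge B2^{-s}$ for some $s\in\{0,\dots,h\}$, and let $i^*=B+1$ if there is no such $i$. Each $\mathcal J_s$ has fewer than $B2^{-s}$ elements below $i^*$. In particular $\mathcal J_h$ has none. Since $\Delta+\Delta_0+\dots+\Delta_{s-1}=\Delta_s$, every $i<i^*$ satisfies
\[
\Gamma_i\le3\Delta+\sum_{s=0}^{h-1}3\Delta_s\,\I\{i\in\mathcal J_s\}.
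\]
Summing over $i<i^*$ gives
\begin{equation}\label{early}
G_0-G_{i^*-1}\le3(h+1)B\Delta .
\end{equation}

\emph{A good finalist.} If $i^*=B+1$, then by \eqref{early} the entry of $S_B$ has value at least $G_0-\rho/2$.

Otherwise choose $s$ with $|\mathcal J_s\cap[i^*]|\ge B2^{-s}$. The $\lambda2^s$ indices drawn for this $s$ all miss $\mathcal J_s\cap[i^*]$ with probability at most $e^{-\lambda}\le\eta$. Consider the first repetition for this $s$ whose index $i$ lies in that set. One group of $S_{i-1}$ contains an entry of value $G_{i-1}$, and it is determined before the recursive call begins. We apply the induction hypothesis to this group alone. With probability at least $1-10B^{2d-2}\eta$, the largest value $F^*$ in $S'$ satisfies $F^*\ge G_{i-1}-\Delta_s$. Because $i\in\mathcal J_s$, we then have
\[
F^*-\Delta_s\ge G_{i-1}-2\Delta_s>G_i+\Delta .
\]
The list $S'$ contains one entry from each block of height $j_i$. So by \eqref{sparse}, fewer than $K_L$ of its entries have value at least $F^*-\Delta_s$, whatever happened in the other groups. By Lemma \ref{beam}, with probability at least $1-L\eta$ this repetition produces a finalist of value at least
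\[
G_{i-1}-2\Delta_s\ge G_{i^*-1}-2B\Delta\ge G_0-(3h+5)B\Delta\ge G_0-\rho/2 .
\]

In both cases the last comparison loses at most a further $\rho/2$, except with probability $\eta$. Since $2\le B\le L$, the total probability of failure is at most
\[
\big(B(2L+3)+1+10B^{2d-2}+L+1\big)\eta\le\big(5L^2+\tfrac52L^2\big)\eta\le10B^{2d}\eta .
\]
This completes the induction. \qed

\subsection{Proof of Lemma \ref{transcript}}

The private coins of the users are independent. Hence the probability of a transcript $z$, given the records, is a product $\prod_i\pi_i(z,x_i,y_i)$. Here $\pi_i$ is the probability that user $i$ gives the answers recorded in $z$ to the requests determined by $z$. We may ignore transcripts that are impossible for all records. For the others, privacy implies that the values of $\pi_i(z,\cdot)$ are positive and differ by a factor of at most $e^\epsilon$.

Let $\bar\pi_i(z)=\sum_{x,y}\pi_i(z,x,y)P(x,y)$ and $g_i=\pi_i/\bar\pi_i-1$. Then $|g_i|\le e^\epsilon-1\le2\epsilon$ and $\p(z)=\prod_i\bar\pi_i(z)$. Moreover
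\[
1+\delta_i(z)=\frac1{\bar\pi_i(z)}\sum_{x,y}\pi_i(z,x,y)P'(x,y)\ge e^{-1}.
\]
This proves the product formula and the statement on $r$-round protocols.

The factor $1+\delta_i$ is also the likelihood ratio of the transcript when only user $i$ draws from $P'$. Therefore $\E_\p\delta_i=0$. The bound on the divergence now follows from
\[
-\log(1+\delta)\le-\delta+\frac{\delta^2}{1+\delta}\le-\delta+3\delta^2,
\]
which holds whenever $1+\delta\ge e^{-1}$. \qed

\section{Proofs of auxiliary results}

\subsection{Proof of Lemma \ref{compare}}

Extend each list to $\theta_0\le\dots\le\theta_{2^b}$ by repeating its last entry. For each $j\in\{0,\dots,b-1\}$, the intervals $(\theta_{a2^j},\theta_{(a+1)2^j}]$, taken over all $a$ and all lists, are disjoint. Apply Example \ref{rr} to them with $N=\lceil2b(b+\lambda+1)/(\kappa\sigma)^2\rceil$ new users. The total number $bN$ of users is as claimed.

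For $t<2^b$, the binary expansion of $t$ writes $(\theta_0,\theta_t]$ as a disjoint union of at most one interval for each $j$. The sum of their estimates is unbiased for $F(\theta_t)-F(\theta_0)$. Given the past, it is a sum of at most $bN$ independent terms bounded by $1/(N\kappa)$. By \eqref{hoeff} its error exceeds $\sigma$ with probability at most
\[
2\exp\big(-N\kappa^2\sigma^2/(2b)\big)\le2e^{-(b+\lambda+1)}\le2^{-b}\eta .
\]
A union bound over the entries of the list completes the proof. \qed

\end{document}
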